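# Mamba Represents Wavelets of Every Degree: Optimal State Size, Approximation Rates, and the Role of Position

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang et al. (2025) showed that three basis functions of Mamba's selective layer (S6), supplied with a positional encoding, can represent a Haar wavelet. This leaves open whether the layer reaches smoother wavelets, how many states it needs, and whether simpler layers provably do worse. We address all three questions. (i) The layer represents every piecewise polynomial. A knot whose jump is a polynomial of degree $D\ge1$ costs $D/2+O(D^{2/3})$ basis functions, and $D/2$ are necessary when the weights are polynomial in the inverse error. For the spline wavelet of even degree $D$, the optimal number is exactly $(4D+3)\max\{1,D/2\}$. The case $D=0$ recovers the Haar theorem and proves it optimal. (ii) With polynomial weights, every bounded function has the same approximation exponent for Mamba as for free-knot splines of arbitrary order. (iii) Without selectivity, or without position, a single jump forces error $\Omega(N^{-1/2})$ with $N$ states.

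## 1 Introduction

Each coordinate of the hidden state of a diagonal State Space Model (SSM) is the inner product of the input with a basis function. For S4D (Gu et al., 2022), the basis functions are exponentials. For Mamba (Gu & Dao, 2023), an input-dependent step size enlarges this family. Theorem 1 of Huang et al. (2025) gives a concrete instance: once time is appended to the input, a Mamba basis function can approach a step, and three steps form a Haar wavelet.

Haar wavelets are the least smooth wavelets, and $N$ of them cannot approximate even $\rho(s)=s$ with error $o(1/N)$. Moreover, the comparison with S4D in that work rests on two upper bounds. We therefore ask two questions: (i) which functions can the S6 layer represent, and with how many states? (ii) which ingredients of the layer are responsible?

For the first question, we use a different regime of the same layer. A sharp SoftPlus combined with a *small* decay rate gives a basis function close to $\exp(a(s-\tau)_+^2)$. Differences in $a$ produce truncated powers of every even degree. Moving $\tau$ along a suitable curve produces the odd powers as well, at little extra cost. A zero-counting argument shows that no other choice of polynomially bounded weights does substantially better. For the second question, we use the rank of Hankel matrices.

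Our contributions are:

- We extend the Haar theorem to all piecewise polynomials. The upper and lower bounds per knot have the same leading constant, and the count is exact for spline wavelets of even degree (Sec. 4.1).
- We determine the approximation exponent of Mamba bases for every bounded function (Sec. 4.2).
- We prove that the advantage on discontinuous targets requires both selectivity and position (Sec. 5).

## 2 Related Work

**Expressivity of SSMs.** The view of SSM states as projections goes back to HiPPO (Gu et al., 2020). Cirone et al. (2024) describe the functionals that selective models can approximate. The closest work is Huang et al. (2025), whose model and step construction we use. Solozabal et al. (2026) design a different SSM from wavelet frames and compare its approximation rates with those of Legendre polynomials. Koren et al. (2026) refine the associative recall results of Huang et al., which we do not study. To our knowledge, neither the representation of higher-degree wavelets by S6 nor a lower bound on its cost was known.

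**Nonlinear Approximation.** Besov spaces characterize approximation by free-knot splines and by wavelets (Petrushev, 1988; DeVore, 1998). Extracting polynomials from a smooth activation by finite differences is a standard device (Mhaskar, 1996). Shifts and dilates of smooth functions are known to attain optimal Besov and Sobolev rates (Petrushev, 2000; Fu & Wang, 2026). The direct half of our Theorem 2 is of this kind. Such rates do not determine the finite number of terms needed for a given wavelet.

**Lower Bound Techniques.** We use the bound of Kalai et al. (2010) on zeros of sums of Gaussians, and an algebraic argument in the style of Belkin & Sinha (2010). Hankel singular values are a classical obstruction for time-invariant systems with delays (Glover et al., 1990). We adapt that obstruction to a finite window and extend it to selective layers.

## 3 Preliminaries: Mamba Basis Functions

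Write $\operatorname{sp}(y)=\log(1+e^y)$. Following Huang et al., we append time to a scalar input $x(s)$ and take the step size $\Delta(s)=\operatorname{sp}(ws+b)$. A state coordinate at time $1$ is then $\langle g,x\rangle$, where

$$
g(s)=B\gamma(s),\qquad \gamma(s)=\exp\Big(-\lambda\int_s^1\operatorname{sp}(wr+b)\,dr\Big),\qquad \lambda\ge0 .\tag{1}
$$

As in their theorem, each basis function has its own real weights $B,\lambda,w,b$. Letting $\Delta$ also depend linearly on $x(s)$ inside the SoftPlus does not affect our lower bounds, because at $x\equiv0$ the basis function again has the form (1).

Let $\mathcal M_N(R)$ be the set of sums of at most $N$ functions (1) whose weights have absolute value at most $R$. Distances are in $L^2[0,1]$, so $\|g-\rho\|$ is the worst error in $\langle\rho,x\rangle$ over inputs of unit energy. The Haar theorem holds in this norm. It cannot hold in the uniform norm, since (1) is continuous.

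**Definition.** The *Mamba rank* $\operatorname{rk}(\rho)$ is the least $N$ for which there is a constant $C$ such that

$$
\operatorname{dist}\big(\rho,\mathcal M_N(\epsilon^{-C})\big)\le\epsilon\quad\text{for all small }\epsilon>0 .
$$

The number of states thus stays fixed as the error vanishes. The construction of Huang et al. shows that a Haar wavelet has rank at most $3$.

## 4 Analysis of the S6 Layer

### 4.1 Representation Power: Wavelets of Every Degree

Set $\nu(0)=1$, and for $D\ge1$ set

$$
\nu(D)=\min\big\{D+3,\ \lfloor D/2+2D^{2/3}+4\rfloor\big\}.
$$

**Theorem 1.** *Let $0=\tau_0<\tau_1<\dots<\tau_m<1$ and*

$$
\rho(s)=\sum_{i=0}^m J_i(s-\tau_i)\,\mathbf 1_{s\ge\tau_i},
$$

*where $J_i$ is a polynomial of degree $D_i$ and $J_1,\dots,J_m$ are nonzero. Then*

$$
\sum_{i=1}^m\max\{1,\lceil D_i/2\rceil\}\ \le\ \operatorname{rk}(\rho)\ \le\ \sum_{i=0}^m\nu(D_i),
$$

*where the term $i=0$ is omitted if $J_0=0$. If $\rho$ vanishes near $0$ and $1$, and $J_i(x)=c_ix^D$ for all $i\ge1$ with $D$ even, then*

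$$
\operatorname{rk}(\rho)=m\max\{1,D/2\}.
$$

Every piecewise polynomial has this form. When $J_0=0$ and the average degree grows, the rank is $(\frac12+o(1))\sum_iD_i$. Each state then accounts for two polynomial coefficients.

*Proof sketch.* For the upper bound, we take a $k$-th difference of $c(a)\exp(a(s-\tau+v(a))_+^2)$ in $a$. The Taylor coefficients of $c$ control the even powers, and those of $v$ control the odd powers. Moving the knot creates spikes, which a small additional grid of bases cancels.

For the lower bound, we magnify a neighborhood of a knot until each basis function is either analytic across it or a one-sided Gaussian. The analytic ones cancel from the jump. Running the heat equation backwards turns a jump of degree $D$ into a function with $D$ sign changes, while $k$ Gaussians and a constant allow only $2k$. The full proofs are in Apps. A.2 and A.3. ∎

The compactly supported spline wavelet of degree $D$ (Chui & Wang, 1992) is

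$$
\psi_D(y)=2^{-D}\sum_{j=0}^{2D}(-1)^j\,\mathsf N(j+1)\,\mathsf N^{(D+1)}(2y-j),
$$

where $\mathsf N$ is the cardinal B-spline with knots $0,1,\dots,2D+2$. The function $\psi_0$ is the Haar wavelet.

**Corollary 1.** *Let $\psi$ be a dilate and translate of $\psi_D$ with support inside $(0,1)$. For even $D$,*

$$
\operatorname{rk}(\psi)=(4D+3)\max\{1,D/2\}.
$$

*For odd $D$, the rank lies between $(4D+3)(D+1)/2$ and $(4D+3)\nu(D)$. Hence it is $(2+o(1))D^2$ for both parities.*

*Proof.* The derivative $\psi_D^{(D+1)}$ consists of point masses at $n/2$, for $0\le n\le4D+2$. Their weights are proportional to $(-1)^n\sum_j\mathsf N(j+1)\binom{2D+2}{n-j}$, which is nonzero. So there are $4D+3$ knots, each with a jump $c_ix^D$, and Theorem 1 applies. ∎

The optimal counts for $D=0,2,4$ are $3$, $11$ and $38$.

For generic targets, removing the bound on the weights can save at most a constant factor.

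**Proposition 1.** *Fix $m$ interior knots and a degree $D$. If $4N<(m+1)(D+1)$, then almost every piecewise polynomial of degree at most $D$ with these knots has positive distance from $\mathcal M_N(\infty)$.*

The proof is in App. A.4.

**Remark 1.** Like Huang et al., we omit in (1) the factor $\Delta(s)$ that multiplies the input in the implemented layer. With this factor, $D+2$ basis functions per knot suffice. See the end of App. A.2.

### 4.2 Approximation Rates: Equivalence with Free-Knot Splines

Let $\sigma_n^r(\rho)$ be the distance from $\rho$ to the piecewise polynomials with at most $n$ pieces, free knots, and degree less than $r$. Define

$$
\begin{aligned}
\alpha_{\rm spline}(\rho)&=\sup\{\alpha:\ \sigma_n^r(\rho)=O(n^{-\alpha})\text{ for some }r\},\\
\alpha_{\rm Mamba}(\rho)&=\sup\{\alpha:\ \operatorname{dist}(\rho,\mathcal M_N(N^C))=O(N^{-\alpha})\text{ for some }C\}.
\end{aligned}
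$$

**Theorem 2.** *Let $\rho$ be bounded and measurable, and fix an integer $r\ge1$ and $\alpha>0$.*

1. *For some $C$, we have $\operatorname{dist}(\rho,\mathcal M_{(r+2)n}(n^C))\le\sigma_n^r(\rho)+O(n^{-\alpha})$.*
2. *For every $C>0$, we have $\sigma_n^r(\rho)\le\operatorname{dist}(\rho,\mathcal M_N(N^C))+O(N^{-\alpha})$ for some $n=O(N^{1+(C+\alpha+1)/r}\log^2N)$.*

*Consequently, $\alpha_{\rm Mamba}(\rho)=\alpha_{\rm spline}(\rho)$.*

The proof is in App. B. By Petrushev (1988), membership in the Besov space $B^\alpha_{p,p}$, with $1/p=\alpha+1/2$, implies $\sigma_n^r=O(n^{-\alpha})$ for $r>\alpha$. Moreover, $\alpha_{\rm spline}$ is the supremum of the $\alpha$ for which this membership holds. Mamba therefore attains the wavelet rate $N^{-\alpha}$ at every smoothness, and with polynomial weights it has a better exponent on no bounded function.

**Corollary 2.** *If $\rho$ has finitely many pieces, each analytic on a neighborhood of its closed interval, then $\operatorname{dist}(\rho,\mathcal M_N(\infty))=O(e^{-cN})$ for some $c>0$.*

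*Proof.* Polynomials of degree $D$ approximate each of the $m+1$ pieces with error exponentially small in $D$. By Theorem 1, the resulting piecewise polynomial has rank at most $(m+1)(D+3)$. ∎

Huang et al. obtained an exponential rate for piecewise constant targets.

## 5 Analysis of Layers Without Selectivity or Position

**Theorem 3.** *Let $\rho$ be right-continuous, with finitely many Lipschitz pieces and at least one jump in $(0,1)$. The constants below depend only on $\rho$.*

1. *The distance from $\rho$ to the sums of $N$ S4D basis functions $B_ne^{-\lambda_n(1-s)}$, with arbitrary complex weights, is $\Theta(N^{-1/2})$.*
2. *Consider a diagonal selective layer without positional input,*
$$
\boldsymbol h_t=\boldsymbol a(x_t)\odot\boldsymbol h_{t-1}+\boldsymbol b(x_t)\in\mathbb C^N,\qquad y=\boldsymbol c(x_T)^\top\boldsymbol h_T+c_0(x_T),
$$
*with arbitrary functions $\boldsymbol a,\boldsymbol b,\boldsymbol c,c_0$ and fixed $\boldsymbol h_0$. If the $x_t$ are independent uniform signs and $T\ge CN$, then*
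$$
\mathbb E\Big|y-T^{-1/2}\sum_{t=1}^T\rho(t/T)x_t\Big|^2\ge\frac cN .
$$

*Proof sketch.* In both cases, the linear part of the output has a kernel of Hankel rank at most $N+2$. The Hankel matrix of a step has no small singular values. See App. C. ∎

**Remark 2.** Part 1 shows that the S4D rate $O(N^{-1})$ of Huang et al. is sharp when read as a squared error, as in their appendix. Appending time to the input of S4D only adds a term independent of $x$, so it does not help. An interior Haar wavelet thus needs $3$ Mamba states as $\epsilon\to0$, and $\Theta(\epsilon^{-2})$ S4D states.

## 6 Conclusion and Future Work

The Haar construction is the first case of a general count: with positional input, the S6 layer represents a knot of degree $D$ with about $D/2$ states, and this is optimal for polynomial weights. The same construction gives the layer the approximation exponents of free-knot splines. Removing selectivity or position leaves at best the Fourier rate.

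For general jumps, our bounds differ by $O(D^{2/3})$ per knot. We also do not know whether the constant $1/2$ persists for unrestricted weights. Finally, our constructions are in continuous time and rely on cancellation between large coefficients. We do not address whether training finds them.

## A Representation Power of Mamba

### A.1 Notation and SoftPlus Estimates

We write $[x^j]f$ for the $j$-th Taylor coefficient of $f$ at $0$. For a polynomial $P$, we write $\|P\|$ for its largest coefficient in absolute value.

For real $y$ and complex $|u|\le1$, the number $e^{y+u}$ has positive real part. So $\operatorname{sp}$ is holomorphic there, and $|\operatorname{sp}'(y+u)|\le\min\{1,e^{y+1}\}=O(\operatorname{sp}(y))$. On the real line we also have $\operatorname{sp}(y)=y+\operatorname{sp}(-y)$ and $0<\operatorname{sp}'\le\operatorname{sp}$. Together with Cauchy's estimates, these give:

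- **(S1)** $|\operatorname{sp}(y+u)|$ and each $|\operatorname{sp}^{(j)}(y)|$ are $O(\operatorname{sp}(y))$.
- **(S2)** For $y\ne0$, the function $\operatorname{sp}(y)-y_+$ and each of its derivatives are $O(e^{-|y|})$.
- **(S3)** For all real $y$ and $u$, we have $\operatorname{sp}(y+u)\ge e^{-|u|}\operatorname{sp}(y)$.

The primitive $F(y)=\int_{-\infty}^y\operatorname{sp}$ satisfies

$$
F(y)+F(-y)=y^2/2+2F(0).\tag{2}
$$

### A.2 Upper Bounds in Theorem 1

**Lemma 1.** *For each $D$ there is a $C$ with the following property. If $\tau\in[0,1)$, $\deg J\le D$, $\|J\|\le1$ and $0<\epsilon\le1/2$, then $J(s-\tau)\mathbf 1_{s\ge\tau}$ is within $\epsilon$ of $\mathcal M_{\nu(D)}(\epsilon^{-C})$.*

*Proof.* Put $x=s-\tau$ and let $w\ge1$. Constants depend only on $D$, and it suffices to reach error $O(\epsilon)$.

**Step 1: The step function.** This is the construction of Huang et al. Take $\lambda=1$ and $\Delta(r)=\operatorname{sp}(-w(r-\tau))$. Then $\gamma\le e^{-wx^2/2}$ for $x<0$, and $1-\gamma\le F(0)/w$ for $x\ge0$. Hence $\|\gamma-\mathbf 1_{x\ge0}\|=O(w^{-1/4})$. This settles $D=0$. For $D\ge1$, it lets us correct the constant term of a jump with one basis function.

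**Step 2: A family of bases.** Let $Q(x)=2F(wx)/w^2$ and

$$
E(a,v)=\exp\big(aQ(x+v)\big),\qquad 0\le a\le1,\quad |v|\le1 .
$$

As a function of $s$, this has the form (1), with $\lambda=2a/w$, $b=w(v-\tau)$ and $B=O(1)$. Note that $E(0,v)=1$. Its partial derivatives of order $n$ are $O(w^n)$, and its Taylor coefficient of $a^iv^l$ is

$$
u_{il}=(Q^i)^{(l)}(x)/(i!\,l!).
$$

By (2) and (S2), on each half-line $2F(y)$ differs from $(y^2+4F(0))\mathbf 1_{y\ge0}$ by a function that is $O(e^{-|y|})$ together with each derivative. Raise this to the power $i$, differentiate, and rescale. For $i\ge1$, $l\le2i$ and $x\neq0$, we obtain

$$
u_{il}=\frac1{i!}\binom{2i}{l}x^{2i-l}\mathbf 1_{x\ge0}+O\big(w^{-2}+w^{l-2i}e^{-w|x|/2}\big).\tag{3}
$$

The error is $O(w^{-1/2})$ in $L^2$.

Below we replace derivatives in $(a,v)$ by forward differences of step $h$. A difference of order $n$ has coefficients $O(h^{-n})$. Its error is $O(h)$ times a bound on the derivatives of order $n+1$. All other coefficients will be $\epsilon^{-O(1)}$, independently of $w$ and $h$. We can therefore choose first $w=\epsilon^{-C_1}$ and then $h=\epsilon^{C_2}$ to obtain error $O(\epsilon)$ with weights $\epsilon^{-O(1)}$. It remains to specify the derivatives and count the bases.

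**Step 3: The bound $D+3$.** Let $K=\lceil D/2\rceil$. By (3), the functions $u_{i0}$ and $u_{i1}$ with $1\le i\le K$ give all truncated powers of degrees $1,\dots,2K$. Their differences use the constant $1$ and the $2K$ functions $E(ih,0)$ and $E(ih,h)$. With Step 1, the total is $2K+2\le D+3$.

**Step 4: Two coefficients per basis.** Let $p=\lceil D^{2/3}\rceil$ and $k=K+p$. For polynomials $c(a)=\sum_{j<k}c_ja^j$ and $v(a)=\sum_{j<k}v_ja^j$, define

$$
\mu_{il}=[a^{k-i}]\,c(a)v(a)^l,\qquad
\Phi(x)=\sum_{i=1}^k\sum_{l=0}^{2i}\frac{\mu_{il}}{i!}\binom{2i}{l}x^{2i-l}.
$$

We choose $c$ and $v$ so that $\Phi-J-\epsilon x^{2k}$ is constant. Order the unknowns as $c_0,v_0,c_1,v_1,\dots$. For $0\le j<k$:

- The coefficient of $x^{2(k-j)}$ in $\Phi$ is $c_j/(k-j)!$ plus a polynomial in earlier unknowns.
- The coefficient of $x^{2(k-j)-1}$ is $2c_0v_j/(k-j-1)!$ plus a polynomial in earlier unknowns. This polynomial vanishes if $v_0=\dots=v_{j-1}=0$.

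Indeed, only indices $i\ge k-j$ contribute to these coefficients, and those with $i>k-j$ involve only unknowns of index less than $j$.

The first equation gives $c_0=k!\,\epsilon\ne0$. The system is therefore triangular and solvable, with all unknowns of size at most $\epsilon^{-O(1)}$. For $j<p$, the degree $2(k-j)-1$ exceeds $D$, so induction gives $v_j=0$. Consequently $\mu_{il}=0$ for $l>L:=\lfloor(k-1)/p\rfloor$.

Now consider

$$
U=[a^k]\,c(a)E(a,v(a))=\sum_{i=1}^k\sum_{l=0}^L\mu_{il}u_{il}.
$$

There is no term with $i=0$, since $\deg c<k$. A $k$-th difference approximates $U$ using the $k+1$ bases $E(jh,v(jh))$, $0\le j\le k$. One of them is the constant $1$.

**Step 5: Cancelling the spikes.** Estimate (3) does not cover the terms of $U$ with $l>2i$, so we subtract them. They have $1\le i\le(L-1)/2$ and $l\le L$. Their differences all use the constant $1$ and the common grid

$$
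E(ih,lh),\qquad 1\le i\le(L-1)/2,\quad 0\le l\le L,
$$

which has at most $L^2/2$ elements. By (3), the remaining terms approximate $\Phi(x)\mathbf 1_{x\ge0}$. Step 1 corrects the constant term, and $\epsilon x^{2k}$ contributes error at most $\epsilon$.

Since $L\le1+D^{1/3}/2$, the number of bases is at most

$$
k+2+L^2/2\le D/2+2D^{2/3}+4 .\qquad∎
$$

Scaling and summing Lemma 1 over the knots gives the general upper bound.

For the exact statement, the case $D=0$ is already covered. Let $D=2k\ge2$. At each knot, Step 2 approximates $x_+^{2k}$ by

$$
h^{-k}\sum_{j=0}^k(-1)^{k-j}\binom kjE(jh,0).
$$

Use the same $h$ at all knots. The terms with $j=0$ then add up to the constant $(-h)^{-k}\sum_ic_i$. This is zero, because $\sum_ic_i$ is the coefficient of $s^D$ in $\rho$ near $1$. Only $mk$ bases remain, which matches the lower bound proved below.

For Remark 1, note that $\partial_sE(a,v)$ has the form $B\Delta(s)\gamma(s)$, and that $\partial_su_{il}=(l+1)u_{i,l+1}$. Differentiate the construction of Step 3 with $K=\lceil(D+1)/2\rceil$. By (3), it yields all truncated powers of degrees $0,\dots,2K-1$ from $2K\le D+2$ such functions.

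### A.3 Lower Bound in Theorem 1

We need two tools. The first is due to Kalai et al. (2010): a nontrivial real linear combination of $K$ univariate Gaussian densities with distinct variances has at most $2(K-1)$ real zeros. Sign changes persist under small perturbations of the variances. Hence *any* real combination of $K$ Gaussian densities has at most $2(K-1)$ sign changes.

The second is a quantitative form of linear independence.

**Lemma 2.** *Fix $p$ and $M$. There are $n_0$ and $C'$ such that the following holds for all large $X$. Let $r_0,\dots,r_p$ be real polynomials of degree at most $2$, with $r_i(0)=0$, $\|r_i\|\le X$, and $\|r_i-r_j\|\ge1/X$ for $i\ne j$. Then all real polynomials $\Pi_i$ of degree at most $M$ satisfy*

$$
\max_i\|\Pi_i\|\le X^{C'}\max_{n\le n_0}\Big|[x^n]\sum_i\Pi_ie^{r_i}\Big| .
$$

*Proof.* Each Taylor coefficient of the sum is a polynomial in the coefficients of the $\Pi_i$ and $r_i$. By Hilbert's basis theorem, those up to some order $n_0$ generate the same ideal as all of them. If these vanish, the sum vanishes identically. For distinct $r_i$, comparing growth as $x\to+\infty$ then shows that every $\Pi_i$ is zero.

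Minimize $\max_{n\le n_0}|[x^n]\sum_i\Pi_ie^{r_i}|$ over the compact set of admissible tuples with $\max_i\|\Pi_i\|=1$. The minimum is positive. By the Tarski–Seidenberg theorem it is a semialgebraic function of $X$, so it is at least $X^{-C'}$ for large $X$. ∎

*Proof of the lower bound.* Suppose that $\sum_{n=1}^NB_n\gamma_n\in\mathcal M_N(\epsilon^{-C})$ is within $\epsilon$ of $\rho$. We let $\epsilon\to0$ and pass to subsequences freely. Put $\ell=\log(1/\epsilon)$. Call a quantity *negligible* if it is $O(\epsilon^M)$ for every $M$.

The *center* of $\gamma_n$ is $t_n=-b_n/w_n$, or $\infty$ if $w_n=0$. We may assume that all centers converge in $[-\infty,\infty]$. Fix an interior knot $\tau$, with jump $J$ of degree $D$, and let $k$ be the number of centers tending to $\tau$. Different knots have disjoint sets of centers. It therefore suffices to prove $k\ge1$ and $2k\ge D$.

**Step 1: Choosing a scale.** Define

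$$
q_n(x)=\beta_nx+\alpha_nx^2,\qquad\beta_n=\lambda_n(w_n\tau+b_n),\quad\alpha_n=\lambda_nw_n/2 .
$$

Consider the $4N$ numbers $|w_n|$, $|t_n-\tau|^{-1}$, $|\beta_n|$ and $|\alpha_n|^{1/2}$ in $[0,\infty]$. One of the disjoint intervals $(\ell^{6j-3},\ell^{6j+3})$, $1\le j\le4N+1$, contains none of them. For this $j$, set $\delta=\ell^{-6j}$. Each of the numbers, multiplied by $\delta$, is then at most $\ell^{-3}$ or at least $\ell^3$.

Write $s=\tau+\delta z$. Let $I_+=[\eta,1]$ and $I_-=[-1,-\eta]$, where $\eta\in(0,1/2)$ is a constant that depends only on $C$ and is chosen in Step 3.

**Step 2: Local form of a basis function.** We drop the index $n$. We construct functions $\gamma^\pm$ that are holomorphic and $O(1)$ on $|z|\le2$, and that differ negligibly from $\gamma$ on $I_\pm$. Recall that $\gamma$ is nondecreasing and at most $1$ on $[0,1]$.

*Case A: $|w|\delta\le\ell^{-3}$.* If $\gamma(\tau+\delta)\le e^{-\ell^2}$, take $\gamma^\pm=0$. Otherwise $\lambda\int_{\tau+\delta}^1\operatorname{sp}(wr+b)\,dr\le\ell^2$. Restrict this integral to an initial interval of length $(1-\tau)/(2+2|w|)$ and use (S3). This gives

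$$
\lambda\operatorname{sp}(w\tau+b)=O\big(\ell^2(1+|w|)\big)=o(1/\delta).
$$

By (S1), $\log\gamma$ extends holomorphically to $|z|\le2$ and varies there by $o(1)$. Take $\gamma^\pm=\gamma$.

*Case B: $|w|\delta\ge\ell^3$.* If $|t-\tau|\ge\ell^3\delta$, we work on the single interval $I=[-2,2]$ and obtain $\gamma^+=\gamma^-$. Otherwise $|t-\tau|\le\ell^{-3}\delta$, and we treat $I=[-2,-\eta/2]$ and $I=[\eta/2,2]$ separately.

In each case, $ws+b$ has constant sign on $I$ and absolute value at least $\ell^2$. By (S2), up to negligible relative error, $\gamma$ equals a constant $A$ on $I$ if the sign is negative. It equals $Ae^{q(\delta z)}$ if the sign is positive.

In the negative case we use the constant. In the positive case there are two possibilities.

- If $|\beta|\delta$ and $|\alpha|\delta^2$ are both at most $1$, then $A=O(1)$ and we use $Ae^{q(\delta z)}$.
- Otherwise one of them is at least $\ell^3$. The derivative of $q(\delta z)$ is affine and nonnegative on $I$. By equivalence of norms on affine functions, $q(\delta z)$ increases by $\Omega(\ell^3)$ over the rightmost subinterval of $I$ of length $\eta/2$. Since $\gamma\le1$, the function $\gamma$ is negligible to the left of this subinterval. That region contains whichever of $I_\pm$ lie in $I$, so we use $0$.

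We conclude that $\gamma^+=\gamma^-$ unless $|t-\tau|\le\delta$. In that event, $\gamma^+-\gamma^-$ is a real combination of $1$ and $e^{q(\delta z)}$ with bounded coefficients. Whenever the exponential occurs, $\|q\|\le\delta^{-2}$.

**Step 3: Isolating the jump.** Let $P_\pm$ be the polynomials that agree with $\rho$ on the two sides of $\tau$. Put

$$
H_\pm(z)=\sum_nB_n\gamma_n^\pm(z)-P_\pm(\tau+\delta z).
$$

These functions are $O(\epsilon^{-C})$ on $|z|\le2$, and their $L^2(I_\pm)$ norms are $O(\epsilon\delta^{-1/2})$. Their Taylor polynomials of degree $M=\lceil(C+1)\ell/\log2\rceil$ approximate them within $O(\epsilon)$ on $|z|\le1$.

For a polynomial of degree $M$, Nikolskii's inequality bounds the maximum on $I_\pm$ by $O(M)$ times the $L^2(I_\pm)$ norm. Bernstein's growth inequality loses at most a further factor $e^{O(M\sqrt\eta)}$ at complex points within $2\eta$ of $I_\pm$. The constants are absolute, so we can fix $\eta$ to make this factor at most $\epsilon^{-1/4}$. Then both $H_+$ and $H_-$ are $O(\epsilon^{1/2})$ on the disc $|z|\le\eta$.

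Subtract them and return to the variable $x=\delta z$. After renumbering, the function $G=\sum_nB_n(\gamma_n^+-\gamma_n^-)$ has the form

$$
G(x)=\sum_{n=0}^{k'}A_ne^{q_n(x)},\qquad k'\le k,\quad q_0=0,\quad A_n=O(\epsilon^{-C}),\quad\|q_n\|\le\delta^{-2}.
$$

Since $\delta$ is a power of $1/\ell$, Cauchy's estimates give

$$
[x^j](G-J)=O(\epsilon^{1/3})\quad\text{for each fixed }j.\tag{4}
$$

If $k=0$, then $G=0$, and (4) contradicts $J\ne0$. Hence $k\ge1$.

**Step 4: Keeping the nearly constant exponents.** Along a subsequence, each ratio $\log\|q_n-q_{n'}\|/\log\epsilon$ converges in $[0,\infty]$. Call $n$ and $n'$ equivalent if the limit is positive. This is an equivalence relation by the triangle inequality. For some fixed $\theta>0$, equivalent exponents are within $\epsilon^\theta$ of each other, while inequivalent ones are at distance $\epsilon^{o(1)}$.

Choose representatives $r_0=0,r_1,\dots,r_p$ of the classes, and an integer $M'\ge(C+1)/\theta$. For $q_n$ in the class of $r_i$, replace $e^{q_n}$ by

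$$
e^{r_i}\sum_{j<M'}(q_n-r_i)^j/j!.
$$

This turns $G$ into $\sum_i\Pi_ie^{r_i}$, with $\deg\Pi_i\le2M'$. It changes each fixed Taylor coefficient by at most $\epsilon^{1-o(1)}$. Apply Lemma 2 to $\Pi_0-J,\Pi_1,\dots,\Pi_p$, with $X=\epsilon^{-o(1)}$. By (4), we get $\|\Pi_0-J\|\to0$.

Let $G_0$ be the part of $G$ that belongs to the class of $0$. It has at most $k+1$ terms. For all complex $x$,

$$
|G_0(x)-\Pi_0(x)|\le O(\epsilon)\,(1+|x|)^{2M'}\exp\big(\epsilon^\theta(1+|x|)^2\big).\tag{5}
$$

**Step 5: Counting sign changes.** Let $Z$ be a standard normal variable. For real $y$, define

$$
(\mathcal T_\sigma f)(y)=\mathbb E f\big(\sigma(y+\mathrm iZ)\big).
$$

The Hermite polynomial $\mathbb E(y+\mathrm iZ)^D$ has $D$ simple real zeros, and $\sigma^{-D}\mathcal T_\sigma J$ tends to a nonzero multiple of it as $\sigma\to\infty$. Fix $\sigma$ so that $\mathcal T_\sigma J$ has $D$ sign changes. By (5) and $\Pi_0\to J$, the function $\mathcal T_\sigma G_0$ tends pointwise to $\mathcal T_\sigma J$. It therefore has at least $D$ sign changes for small $\epsilon$.

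For real $\alpha>-1/2$ and real $\beta$, Gaussian integration gives

$$
\mathbb E\,e^{\alpha(y+\mathrm iZ)^2+\beta(y+\mathrm iZ)}=(1+2\alpha)^{-1/2}\exp\frac{\alpha y^2+\beta y-\beta^2/2}{1+2\alpha}.
$$

All exponents in $G_0$ tend to zero. So $e^{-y^2}\mathcal T_\sigma G_0(y)$ is a real combination of at most $k+1$ Gaussian densities, and it has at most $2k$ sign changes. Hence $D\le2k$, which completes the proof of Theorem 1. ∎

### A.4 Proof of Proposition 1

For $y\le0$, we have $F(y)=\int_0^{e^y}u^{-1}\log(1+u)\,du$. This is a function of $e^y$ that is analytic near $[0,1]$. Together with (2), this shows that (1) is definable in the structure $\mathbb R_{\rm an,exp}$, which is o-minimal (van den Dries & Miller, 1994). In an o-minimal structure, neither definable maps nor closures increase dimension.

Let $n=(m+1)(D+1)$. Consider tuples $\boldsymbol s$ consisting of $D+1$ distinct points inside each piece. For each $\boldsymbol s$, the closure $Y_{\boldsymbol s}$ of $\{g(\boldsymbol s):g\in\mathcal M_N(\infty)\}\subset\mathbb R^n$ has dimension at most $4N<n$, so it is a null set. Evaluation at $\boldsymbol s$ is a linear isomorphism on our space of piecewise polynomials.

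The set $\{(\rho,\boldsymbol s):\rho(\boldsymbol s)\in Y_{\boldsymbol s}\}$ is Borel, being the zero set of an infimum of continuous functions. By Fubini's theorem it is null.

If $\rho$ is an $L^2$ limit of elements of $\mathcal M_N(\infty)$, then a subsequence converges almost everywhere. Hence $\rho(\boldsymbol s)\in Y_{\boldsymbol s}$ for almost every $\boldsymbol s$. By Fubini's theorem again, such $\rho$ form a null set. ∎

## B Proof of Theorem 2

**Part 1.** Choose a partition into at most $n$ intervals that attains $\sigma_n^r(\rho)$ up to $n^{-\alpha}$. Let $S$ be the orthogonal projection of $\rho$ onto the piecewise polynomials of degree less than $r$ on this partition. On each piece $I$ we have $\|S\|_{L^2(I)}\le\|\rho\|_\infty|I|^{1/2}$, so $S$ is uniformly bounded.

Set $S$ to zero on the pieces shorter than $n^{-2\alpha-1}$. This costs $O(n^{-\alpha})$. On the other pieces, Markov's inequality bounds the coefficients of $S$ by $n^{O(1)}$. Thus $S$ is a sum of at most $n$ functions $J(s-\tau)\mathbf 1_{s\ge\tau}$, with $\deg J<r$ and $\|J\|\le n^{O(1)}$. Apply Lemma 1 to each, with $\epsilon$ a sufficiently high power of $1/n$. Since $\nu(r-1)\le r+2$, the claim follows.

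**Part 2.** Consider one function $\gamma=e^{-\varphi}$ from (1), with weights at most $R\ge3$ and center $t=-b/w$ (or $\infty$ if $w=0$). Put

$$
L=r\log R,\qquad d=d(s)=\min\{|s-t|,\,1-s\},\qquad y=ws+b .
$$

We have $|\varphi^{(j)}(s)|=\lambda|w|^{j-1}|\operatorname{sp}^{(j-1)}(y)|$. We claim that, where $d>0$,

$$
|\varphi^{(j)}(s)|=O\big((1+\varphi(s))(L/d)^j\big),\qquad1\le j\le r.\tag{6}
$$

If $|w|\le L/d$, integrating (S3) over $[s,s+d/L]$ gives $\lambda\operatorname{sp}(y)\le e\varphi(s)L/d$. Then (6) follows from (S1).

If $|w|>L/d$, then $|y|\ge|w|d>L$. When $y<0$ or $j\ge3$, (S2) gives $|\varphi^{(j)}|=O(R^re^{-L})=O(1)$. When $y>0$, the argument of the SoftPlus stays at least $y/2$ on $[s,s+d/2]$, so $\varphi(s)\ge\lambda yd/4$. Since $|\varphi'|\le2\lambda y$ and $|\varphi''|\le\lambda|w|\le\lambda y/d$, this proves (6).

By the chain rule,

$$
|\gamma^{(r)}|=O\big(e^{-\varphi}(1+\varphi)^r(L/d)^r\big)=O\big((L/d)^r\big).
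$$

Given $\eta\in(0,1/2)$, approximate $\gamma$ by zero where $d<\eta^2$. This costs $O(\eta)$. Split the rest of $[0,1]$ into $O(\log(1/\eta))$ intervals, on each of which $d$ varies by at most a factor $2$ and the length is $O(d)$. Cut each into $\lceil L\eta^{-1/r}\rceil$ equal parts. Taylor polynomials of degree $r-1$ on these parts have error $O(\eta)$.

Now take $R=N^C$ and $\eta=N^{-C-\alpha-1}$, and merge the partitions of the $N$ terms. Every element of $\mathcal M_N(N^C)$ is then within $O(N^{-\alpha})$ of a piecewise polynomial with the stated number of pieces.

Finally, Part 1 gives $\alpha_{\rm Mamba}\ge\alpha_{\rm spline}$. Part 2, with $r$ arbitrarily large, gives the reverse inequality. ∎

## C Proof of Theorem 3

Near a jump $\tau\in(0,1)$, write $\rho=\omega\mathbf 1_{s\ge\tau}+f$, where $\omega\ne0$ and $f$ is Lipschitz with constant $\Lambda$. Fix $\kappa>0$ so that this holds on $[\tau-2\kappa,\tau+2\kappa]\subset(0,1)$ and $\Lambda\kappa\le|\omega|/8$. Put $K=4(N+2)$.

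**Step 1: A sampling inequality.** Let $g$ be an affine function plus a combination of $N$ complex exponentials. We claim that, for $0<h\le\kappa/K$ and $s_0\in[\tau,\tau+h)$,

$$
\sum_{|j|<K}\big|(g-\rho)(s_0+jh)\big|^2\ge\omega^2/64 .\tag{7}
$$

For a function $u$, let $\boldsymbol H(u)$ be the $K\times K$ matrix with entries $u(s_0+(i+j-K-1)h)$.

- The matrix $\boldsymbol H(g)$ has rank at most $N+2=K/4$.
- Replacing each even row of $\boldsymbol H(f)$ by the preceding row gives rank at most $K/2$. The change has Frobenius norm at most $\Lambda hK$.
- Up to reversing its columns, $\boldsymbol H(\mathbf 1_{s\ge\tau})$ is a triangular matrix of ones. Its inverse is a difference matrix of norm at most $2$, so all its singular values are at least $1/2$.

The Eckart–Young theorem now gives

$$
\|\boldsymbol H(g-\rho)\|_F\ge\tfrac12|\omega|\sqrt{K/4}-\Lambda hK\ge|\omega|\sqrt K/8 .
$$

Each sample occurs at most $K$ times in the matrix, which proves (7).

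**Step 2: S4D.** Take $h=\kappa/K$ and integrate (7) over $s_0$. This gives $\|g-\rho\|^2\ge h\omega^2/64=\Omega(1/N)$. Conversely, $\rho$ has bounded variation, so its Fourier coefficients are $O(1/|n|)$. Purely imaginary $\lambda_n$ therefore achieve squared error $O(1/N)$.

**Step 3: Selective layers without position.** On $\{\pm1\}$, each coordinate of the recurrence has $a(x)=a_0+a_1x$ and $b(x)=b_0+b_1x$. Its mean satisfies $\mu_t=a_0\mu_{t-1}+b_0$. By independence, its contribution to $\mathbb E[yx_t]$ for $t\le T-2$ is

$$
\mathbb E[c(x_T)a(x_T)]\;a_0^{\,T-1-t}\,(a_1\mu_{t-1}+b_1).
$$

If $a_0=0$, this vanishes. If $a_0=1$, it is affine in $t$. Otherwise $\mu_{t-1}$ is a combination of $1$ and $a_0^{t-1}$, so the contribution is a combination of $a_0^{-t}$ and $1$. Hence $\sqrt T\,\mathbb E[yx_t]=g(t/T)$ for $t\le T-2$, with $g$ as in Step 1.

The variables $x_t$ are orthonormal. By Bessel's inequality, the mean squared error is at least

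$$
\frac1T\sum_{t\le T-2}\big|(g-\rho)(t/T)\big|^2 .
$$

For $T\ge K/\kappa$, take $h=\lfloor\kappa T/K\rfloor/T\ge\kappa/(2K)$. Sum (7) over the $hT$ grid points $s_0\in[\tau,\tau+h)$. The resulting progressions are disjoint, and their points $t/T$ satisfy $1\le t\le T-2$. The mean squared error is therefore at least $h\omega^2/64=\Omega(1/N)$. ∎
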